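# Eradication Thresholds for Competing Viruses among Randomly Drifting Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue tests for the eradication of SIS viruses over time-varying networks have been illustrated with agents that drift in straight lines and reflect off the walls of a square. We determine how far these tests can be improved on that model. We consider mean-field dynamics with homogeneous rates for $n$ agents at a fixed density. The contact radius is finite, the initial positions are uniform, and the velocities are independent with a bounded, sign-symmetric law of scale $v$. When this law has a density, the tests require a ratio of healing rate $\delta$ to infection rate $\beta$ that diverges with $n$. We prove that if the law is Hölder, for instance if its density is bounded, then the true threshold ratio stays bounded in $n$. Below the percolation density it is also bounded uniformly over all positive speeds. Above that density it is asymptotic to $\log s/\log\log s$ as $s=\min\{n,(\beta/v)^2\}\to\infty$, and the Hölder condition is necessary for its mean to stay bounded in $n$.

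## I. Introduction

In the mean-field susceptible-infected-susceptible (SIS) model on a static undirected graph, the largest adjacency eigenvalue decides whether a virus dies out [2]. When the graph varies, that role passes to the growth rate of a product of matrices [4], [5]. This rate is rarely computable, so it is usually bounded through the eigenvalues of the instantaneous graphs.

Paré, Liu, Beck, Nedić and Başar [1], building on [3], take this approach for several competing viruses. They give conditions for stability of the disease-free equilibrium (DFE) in which the largest eigenvalue of the linearized system is negative at all times [1, Theorem 4] or on average [1, Theorem 6]. They also allocate antidote so as to lower this eigenvalue. Their time-varying simulation uses agents with random positions and drifts that bounce inside a square. Further sufficient conditions for related models appear in [6].

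Spreading among mobile agents has also been studied through simulation and kinetic approximations [9], [10]. The stochastic contact process under other types of motion is treated in [11], [12]. For motionless agents, the mean-field threshold is the spectral radius of a random geometric graph [7], which diverges with $n$ at fixed density. To our knowledge, neither the order of the threshold for the drifting agents of [1] nor any bound on it independent of $n$ was known.

In this paper we study that threshold. Let $\Lambda$ be the critical value of $\delta/\beta$, let $b=\beta/v$, and let $h(s)=\log s/\log\log s$. If the velocity law has a density, the all-time test requires $\delta/\beta>n$ and the averaged test requires $\delta/\beta>(1+o(1))h(n)$. For the model of Section II we prove the following.

1. If the velocity law is Hölder, then $\Lambda=O(\log(2+b))$ with high probability, uniformly in $n$ (Theorem 1).
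2. If, in addition, the density of agents is below the percolation density, then $\Lambda=O(1)$ with high probability, uniformly in $n$ and in $v>0$ (Theorem 2).
3. For a Hölder law above the percolation density, $\Lambda/h(\min\{n,b^2\})\to1$ in $L^1$ as $\min\{n,b\}\to\infty$ (Theorems 3 and 4).
4. Above the percolation density, $\mathbb E\Lambda\to\infty$ as $n\to\infty$ for every fixed $b$ and every law that is not Hölder (Theorem 5).

The closest mathematical results are those of Kesten and Sidoravicius [13] and of Erhard, den Hollander and Maillard [14]. They prove finite growth rates for branching lattice walks among random-walk catalysts and in suitably mixing environments, respectively. We borrow their strategy of counting bad blocks along paths. Drifting agents, however, never forget their velocities, and an infection can ride a convoy of nearly parallel agents for a long time. From work on Poisson cylinders [15], [16] we take the idea of carrying a bounded number of arbitrary extra lines through a multiscale induction. The new step, in Lemma 4, is an induction whose probability exponent decreases linearly with the number of extra lines. This controls paths that follow those lines.

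Section II sets up the model. Section III proves the upper bounds on $\Lambda$, and Section IV the lower bounds. Section V draws a consequence for antidote control, and Section VI concludes.

### A. Notation

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $|\cdot|_\infty$ for the maximum norm. The closed disc with center $u$ and radius $\varepsilon$ is $B(u,\varepsilon)$. For a matrix, $\|\cdot\|$ is the largest absolute column sum, and $\lambda_1$ is the largest eigenvalue in the symmetric case. We write $x\gg\mathbf 0$ if all entries of $x$ are positive, and $s_+=\max\{s,0\}$.

Positive constants $C,c$ may change from line to line. They may depend on $\rho,r,\mu$ below and on auxiliary parameters that have been fixed. Unless stated otherwise, they do not depend on $n$ or $b$.

## II. The Model

Fix a density $\rho>0$ and a contact radius $r>0$. Fix also a probability law $\mu$ on the unit disc that is invariant under a change of sign of either coordinate. Let $L=\sqrt{n/\rho}$ and $S=[0,L]^2$. Let $F:\mathbb R^2\to S$ replace each coordinate by its distance to $2L\mathbb Z$. Agent $i$ has position

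$$z_i(t)=F(y_i+vt\phi_i),$$

where $v>0$, the $y_i$ are uniform on $[0,2L)^2$, the $\phi_i$ have law $\mu$, and all are independent. This is straight-line motion with reflection at the walls. It is stationary in time. At each time, an agent's position is uniform on $S$ and independent of its velocity, which is distributed as $v\phi_i$.

**Definition 1.** The law $\mu$ is *Hölder* if there are $\alpha\in(0,1]$ and $C_0$ such that $\mu(B(u,\varepsilon))\le C_0\varepsilon^\alpha$ for all $u$ and all $\varepsilon>0$.

Laws with a bounded density are Hölder, as is a common speed with a uniform heading. Laws with an atom are not.

As in [1, Section VI], the contact matrix $A(t)$ has entries

$$a_{ij}(t)=e^{-|z_i(t)-z_j(t)|^2}\ \text{ if } |z_i(t)-z_j(t)|<r,\qquad a_{ij}(t)=0\ \text{ otherwise}.$$

The $m$ viruses evolve according to

$$\dot p^k_i=\Big(1-\sum_{l=1}^m p^l_i\Big)\beta^k\sum_{j=1}^n a_{ij}(t)p^k_j-\delta^kp^k_i \tag{1}$$

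on the invariant set $\mathcal D=\{p^k\ge\mathbf 0,\ \sum_kp^k\le\mathbf 1\}$.

For $\beta>0$, let $\Phi(t,s)$ be the transition matrix of $\dot x=\beta A(t)x$. Its entries are nonnegative, and its diagonal entries are at least one. By the subadditive ergodic theorem [18],

$$\Lambda=\lim_{t\to\infty}\frac{1}{\beta t}\log\|\Phi(t,0)\|\in[1,n]$$

exists almost surely. It depends on $\beta$ and $v$ only through $b=\beta/v$. Deleting the self-loops $a_{ii}=1$ would lower $\Lambda$ by exactly one.

**Lemma 1.** *Let $\Lambda^k$ be the value of $\Lambda$ for $\beta=\beta^k$. Almost surely the following hold.*

- *If $\delta^k/\beta^k>\Lambda^k$, then $p^k(t)\to\mathbf 0$ exponentially from every state in $\mathcal D$.*
- *If $\delta^k/\beta^k<\Lambda^k$, then no solution with $p^k(0)\gg\mathbf 0$ converges to the DFE.*

*Proof.* The first claim follows from $\dot p^k\le(\beta^kA-\delta^kI)p^k$.

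For the second, let $G(\beta)=\limsup_t t^{-1}\log\|\Phi(t,0)\|$. The column sums of $\Phi$ are power series in $\beta$ with nonnegative coefficients. Hence $G$ is a finite convex function of $\log\beta$, and so it is continuous. Choose $\varepsilon>0$ with $G((1-\varepsilon)\beta^k)>\delta^k$. If the solution converged to the DFE, then eventually $\dot p^k\ge((1-\varepsilon)\beta^kA-\delta^kI)p^k$. Since $p^k(t)\gg\mathbf 0$ for all $t$, it would be unbounded, which is a contradiction. ∎

Thus $\Lambda$ is the eradication threshold. From now on we fix one virus and drop its superscript, which frees the letter $k$.

**Lemma 2.** *For $T>0$, real $\kappa$, and any index $i$ chosen as a function of $\phi_1,\dots,\phi_n$,*

$$\mathbb E(\Lambda-\kappa)_+\le\mathbb E\Big(\frac{\log\|\Phi(T,0)\|}{\beta T}-\kappa\Big)_+,\qquad \mathbb E\Lambda\ge\mathbb E\,\frac{\log\Phi_{ii}(T,0)}{\beta T}.$$

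*Proof.* Split $[0,jT]$ into $j$ intervals of length $T$. Norms are submultiplicative, and diagonal entries of nonnegative matrices are supermultiplicative. Time shifts preserve the law of the system and fix the $\phi$'s. Use convexity of $s\mapsto(s-\kappa)_+$, and let $j\to\infty$ by bounded convergence. ∎

We choose the unit of time so that $v=w$, for a constant $w\in(0,1]$ specified in each proof. Then $\beta=wb$, and an agent moves at most $w$ per unit of time.

A *Poisson process of density $\rho_0$* is a set of independent trajectories of the above kind whose number is Poisson with mean $\rho_0L^2$. At any fixed time their positions form a planar Poisson process restricted to $S$. Outside an event of probability $Ce^{-cn}$, the $n$ agents can be coupled to be contained in such a process if $\rho_0>\rho$, and to contain one if $\rho_0<\rho$.

The *$r_0$-graph* on a planar set joins points at distance at most $r_0$. Let $\lambda_c\approx1.44$ be the critical density for percolation of the $1$-graph of a planar Poisson process. We use the following facts about the $r_0$-graph at density $\rho_0$; see [8, Chapter 10] and [17].

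- **(P1)** If $\rho_0r_0^2<\lambda_c$, the number of points in the component of an added point has an exponential tail.
- **(P2)** If $\rho_0r_0^2>\lambda_c$, that component is infinite with positive probability. Moreover, for large $s$, the following holds with probability at least $1-e^{-cs}$: the graph induced on a square of side $s$ has a component of Euclidean diameter at least $s/2$, and no other component of diameter at least $s/50$.

## III. Stability Analysis of the DFE

### A. Instantaneous Graph Structure

We first evaluate the eigenvalue tests. The calculation is routine. It rests on the fact that $k=(\sigma+o(1))h(s)$ implies $k!=s^{\sigma+o(1)}$ and $C^k=s^{o(1)}$.

**Proposition 1.** *As $n\to\infty$,*

$$\mathbb E\big|\lambda_1(A(0))/h(n)-1\big|\to0\qquad\text{and}\qquad\mathbb E\big(\Lambda/h(n)-1\big)_+\to0,$$

*the latter uniformly in $b$. If $\mu$ has a density, then almost surely $\sup_t\lambda_1(A(t))=n$, and the time average of $\lambda_1(A(t))$ equals $\mathbb E\lambda_1(A(0))$.*

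*Proof.* Let $\Delta(t)$ be the largest number of nonzero entries in a column of $A(t)$. Then $\mathbb P(\Delta>k)\le n(\pi\rho r^2)^k/k!$, so $\mathbb E(\Delta-(1+\varepsilon)h(n))_+\to0$ for each $\varepsilon>0$. Both upper bounds follow, using $\lambda_1\le\Delta$, $\log\|\Phi(T,0)\|\le\beta\int_0^T\Delta(t)\,dt$, and Lemma 2.

Conversely, take a small $\varepsilon>0$, a Poisson subset of the agents, and $cn$ disjoint discs of radius $\varepsilon$. Each disc independently contains at least $k=\lfloor(1-\varepsilon)h(n)\rfloor$ of these agents with probability $n^{-1+\varepsilon+o(1)}$. With probability tending to one, some disc does, and then $\lambda_1\ge ke^{-4\varepsilon^2}$.

If $\mu$ has a density, the $2n$ velocity coordinates are almost surely rationally independent. The linear flow on the $2n$-torus is then ergodic and has dense orbits. This gives the time average. It also shows that all agents come arbitrarily close together at some time, so the supremum is $n$. ∎

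### B. Dynamic Graph Structure

For the rest of Section III, $\mu$ is Hölder. Let $\Pi$ be a Poisson process of density $(1+w)\rho$, coupled to contain the agents as above, and let $\nu$ be its intensity measure. A property of sets of trajectories is *increasing* if adding trajectories preserves it.

**Lemma 3.** *(a) For $x,x'\in\mathbb R^2$, $\ell\ge1$ and $0<|t-t'|\le L$,*

$$\nu\{z:\ |z(t)-x|_\infty\le\ell,\ |z(t')-x'|_\infty\le\ell\}\le C\ell^2\big(\ell/|t-t'|\big)^\alpha .$$

*(b) Let $\mathcal E_1,\dots,\mathcal E_M$ be increasing properties, where $\mathcal E_l$ depends only on the trajectories in a set $U_l$. Call a trajectory* shared *if it lies in at least two of the $U_l$, and let $\sigma$ bound the $\nu$-measure of the shared trajectories. Fix a finite set $Y$ of trajectories. Suppose that $\mathbb P(\Pi\cup Y\cup Y'\in\mathcal E_l)\le q_u$ for all $l$ and all deterministic $Y'$ with $|Y'|\le u$. Then, for every integer $u_0\ge1$,*

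$$\mathbb P\Big(\Pi\cup Y\in\bigcap_l\mathcal E_l\Big)\le\sigma^{u_0}+\sum_{u=0}^{u_0-1}\sigma^uq_u^M .$$

*Proof.* (a) The first condition has measure at most $C\ell^2$. Condition on the unfolded position $y+wt\phi$ modulo $2L$, which is independent of $\phi$. The displacement $w(t'-t)\phi$ has norm at most $L$. The second condition therefore confines it to a bounded number of squares of side $2\ell$, one for each nearby mirror image of $S$. Now apply Definition 1.

(b) The probability that $\Pi$ has at least $u$ shared trajectories is at most $\sigma^u$. Given the shared trajectories, the $M$ events depend on disjoint parts of $\Pi$ and are independent. If exactly $u$ are shared, each event has conditional probability at most $q_u$, by monotonicity. ∎

We may assume $L\ge2$, since $\Lambda\le n$. Put $T=\lfloor L\rfloor$.

- A *cell* is a point $(x,t)\in\mathbb Z^3$ with $x\in S$ and $0\le t<T$.
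- For an integer $\ell$, an *$\ell$-cube* is a nonempty set formed by the cells in $\ell(u+[0,1)^3)$, where $u\in\mathbb Z^3$. Its *corner* is $\ell u$.
- A trajectory $z$ *touches* an $\ell$-cube if $|z(t)-x|_\infty\le\ell$ for some cell $(x,t)$ of the cube.
- A *route* is a sequence of cells $(x_t,t)$, $0\le t<T$. Its length is $\operatorname{len}(x)=\sum_t|x_{t+1}-x_t|_\infty$.

Fix the constants

$$\xi=\alpha/24,\qquad\gamma=\lceil32/\alpha\rceil,\qquad K=\lceil10\gamma/\xi\rceil .$$

The next lemma says that if a local event stays unlikely after $K$ arbitrary agents are added, then no route meets it often.

**Lemma 4.** *There are constants $\ell_*$ and $C$ with the following property. Let $\ell_0\ge\ell_*$. Suppose each $\ell_0$-cube is declared bad or good by a rule under which badness is increasing and depends only on the trajectories touching the cube. Suppose also that*

$$\mathbb P(Q\text{ is bad for }\Pi\cup Y)\le\ell_0^{-\xi K}\tag{2}$$

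*for every $\ell_0$-cube $Q$ and every deterministic $Y$ with $|Y|\le K$. Then, with probability at least $1-C\max\{T,\ell_0\}^{-7}$, every route has at most*

$$C\ell_0^{-\xi/3}\,(T+\operatorname{len}(x))$$

*cells in cubes that are bad for $\Pi$.*

*Proof.* Let $\ell_{j+1}=\ell_j^\gamma$. Declare an $\ell_{j+1}$-cube bad if it contains at least $\ell_{j+1}\ell_j^{-1-\xi/3}$ bad $\ell_j$-cubes. At every level, badness is increasing and depends only on the touching trajectories. We claim that, for every $\ell_j$-cube $Q$,

$$\mathbb P(Q\text{ is bad for }\Pi\cup Y)\le\ell_j^{-\xi(K-|Y|)}.\tag{3}$$

This is trivial for $|Y|\ge K$, and it follows from (2) for $j=0$.

*Induction step.* Assume (3) at scale $\ell=\ell_j$. Let $Q$ be a cube at scale $\ell'=\ell^\gamma$, and let $|Y|=i<K$. Put

$$H=\ell'\ell^{-1-\xi/3}\ge\ell'^{\,15/16},\qquad R=\ell'^{\,1/4},\qquad M=3\gamma .$$

Divide the $\ell$-cubes in $Q$ into those touched by $Y$ and the rest. Speeds are at most one, so the first class has at most $C\ell'/\ell$ members.

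Call a tuple of cubes *separated* if their corners have pairwise $|\cdot|_\infty$-distance at least $R$. If $Q$ is bad, one of the two classes contains at least $H/2$ bad cubes. Each cube is closer than $R$ to at most $C\ell'^{\,3/4}$ others. For large $\ell_*$, this class therefore contains at least $(H/4)^M$ ordered separated $M$-tuples of bad cubes.

Fix a separated tuple. A trajectory touching a cube with corner $(x,t)$ satisfies $|z(t)-x|_\infty\le3\ell$. If it touches two cubes of the tuple, the speed limit forces their corner times to differ by at least $R-6\ell\ge R/2$. By Lemma 3(a), the shared trajectories have measure at most

$$C\ell^3\ell'^{-\alpha/4}\le C\ell'^{-5\alpha/32}\le\ell'^{-3\xi}.$$

Let $i'=i$ for a tuple from the first class. Let $i'=0$ for a tuple from the second class, where $Y$ can be discarded. Apply Lemma 3(b) with $u_0=K-i'$ and $q_u=\ell^{-\xi(K-i'-u)}$. Since $\ell^M=\ell'^{\,3}$,

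$$\mathbb P(\text{all cubes of the tuple are bad})\le(K+1)\,\ell'^{-3\xi(K-i')}.$$

Now apply Markov's inequality to the number of separated bad tuples in each class. For the first class,

$$\frac{(C\ell'/\ell)^M}{(H/4)^M}\le C\ell^{\xi M/3}=C\ell'^{\,\xi}.$$

The second class has at most $\ell'^{\,3M}\le\ell'^{\,\xi K}$ tuples. Since $K-i\ge1$, we obtain

$$\mathbb P(Q\text{ is bad})\le C\ell'^{\,\xi-3\xi(K-i)}+C\ell'^{-2\xi K}\le C\ell'^{-\xi}\,\ell'^{-\xi(K-i)}.$$

This proves (3) when $\ell_*$ is large.

*Routes.* If $\ell_0>T$, there is only one $\ell_0$-cube, and the lemma follows from (2). Otherwise let $J$ be the largest index with $\ell_J\le T$. Then $\ell_J>T^{1/\gamma}$. By (3), all $\ell_J$-cubes are good except with probability $CT^3T^{-10}$. Assume that they are.

For $\ell\le T$, cut a route greedily into pieces on which elapsed time plus length is less than $\ell$. There are at most $2(T+\operatorname{len}(x))/\ell$ pieces, and each meets at most $27$ of the $\ell$-cubes.

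Every cell of a bad $\ell_0$-cube lies, for some $j<J$, in a bad $\ell_j$-cube inside a good $\ell_{j+1}$-cube. A route has at most $\ell_j$ cells in an $\ell_j$-cube. So it has at most $\ell_{j+1}\ell_j^{-\xi/3}$ such cells in each good $\ell_{j+1}$-cube. The total is at most $54(T+\operatorname{len}(x))\sum_j\ell_j^{-\xi/3}$, which gives the result. ∎

**Lemma 5.** *Let $W(x,t)$ be nonnegative integer weights on the cells, increasing in the set of trajectories. Suppose that, for each $k\ge1$:*

- *the event $W(x,t)\ge k$ depends only on the trajectories within distance $Ck$ of $x$ at time $t$;*
- *it has probability at most $Ce^{-ck}$ for $\Pi\cup Y$, whenever $|Y|\le K$.*

*Then there are constants $k_0,C',c'$ such that, with probability at least $1-C'T^{-6}$, the weights of $\Pi$ satisfy*

$$\sum_{t:\,W(x_t,t)\ge k}W(x_t,t)\le C'e^{-c'k}\,(T+\operatorname{len}(x))\tag{4}$$

*for all routes and all integers $k\ge k_0$.*

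*Proof.* For each large $k$, set $\ell_0=\lceil e^{ck/(\xi K+4)}\rceil$. Call an $\ell_0$-cube bad if it contains a cell with $W\ge k$. A union bound over its cells gives (2), so Lemma 4 applies. The failure probabilities sum over $k$ to at most $CT^{-7}\log T$. The left side of (4) is at most $\sum_{j\ge k}j\,|\{t:W(x_t,t)\ge j\}|$, and each count is bounded by Lemma 4. ∎

Let $N(x,t)$ be the number of trajectories in $B(x,r+3)$ at time $t$. For $\Pi$ it is Poisson with bounded mean, so it satisfies the hypotheses of Lemma 5.

An *infection path* is a piecewise constant sequence of agents $X(s)$, $0\le s\le T$, that jumps only along current edges. Let $d(s)$ be the number of agents at distance less than $r$ from $X(s)$, including itself. For each integer $t<T$, choose $s_t\in[t,t+1)$ maximizing $d$ on that interval. Let $x_t$ be the position of $X(s_t)$ at time $s_t$, with both coordinates rounded down. This defines the *route of the path*. If the path makes $J$ jumps, then

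$$\int_0^Td(s)\,ds\le\sum_tN(x_t,t),\qquad\operatorname{len}(x)\le2T+rJ.\tag{5}$$

**Lemma 6.** *Let $\theta>1$ and $\kappa,\eta\ge0$ satisfy $\theta\beta\eta r\le\log\theta$. Suppose that, with probability at least $1-CT^{-6}$, the route of every infection path satisfies*

$$\sum_tN(x_t,t)\le\kappa T+\eta\operatorname{len}(x).$$

*Then $\mathbb E(\Lambda-\theta(\kappa+2\eta))_+\le Cn^{-2}$.*

*Proof.* Fix the trajectories. Let $X$ be the Markov chain started at $i$ that jumps from $l$ to $j$ at rate $\theta\beta a_{jl}(s)$, with $j=l$ allowed. Denote its expectation by $\mathrm E_i$. Comparing the density of its paths with the Peano–Baker series for $\Phi$ gives

$$\sum_j\Phi_{ji}(T,0)=\mathrm E_i\Big[\theta^{-J}\exp\Big(\theta\beta\int_0^T\sum_ja_{jX(s)}(s)\,ds\Big)\Big].$$

On the assumed event, (5) bounds the exponent by $\theta\beta((\kappa+2\eta)T+\eta rJ)$. The factor $\theta^{-J}$ absorbs the last term. Off that event, $\log\|\Phi(T,0)\|\le\beta nT$. Lemma 2 finishes the proof, because $nT^{-6}\le Cn^{-2}$. ∎

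### C. Bounds on the Threshold

**Theorem 1.** *Suppose $\mu$ is Hölder. There is $C=C(\rho,r,\mu)$ such that, for all $n\ge1$ and $b>0$,*

$$\mathbb E\big(\Lambda-C\log(2+b)\big)_+\le Cn^{-2}.$$

*Proof.* Take $w=1$ and apply Lemma 5 to $N$. Choose $k=\lceil C\log(2+b)\rceil$ so that $\eta=C'e^{-c'k}$ satisfies $\eta\le1$ and $eb\eta r\le1$. Then Lemma 6 applies with $\theta=e$ and $\kappa=k+1$. ∎

By Proposition 1, for a bounded velocity density and fixed $b$, the all-time test overestimates the threshold by a factor of order $n$. The averaged test overestimates it by a factor of order $h(n)$.

At low density the dependence on speed also disappears.

**Theorem 2.** *Suppose $\mu$ is Hölder and $\rho r^2<\lambda_c$. There is $C=C(\rho,r,\mu)$ such that $\mathbb E(\Lambda-C)_+\le Cn^{-2}$ for all $n\ge1$ and $b>0$.*

*Proof.* Choose $w$ so that $r'=r+2w$ satisfies $(1+w)\rho r'^2<\lambda_c$. Let $W(x,t)$ be the total size of the components of the $r'$-graph at time $t$ that meet $B(x,r+3)$. Then $W\ge N$, and $W$ is increasing. The event $W\ge k$ is determined within distance $r+3+kr'$ of $x$.

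For $\Pi\cup Y$ with $|Y|\le K$, every counted point of $\Pi$ lies in a $\Pi$-component that meets $B(x,r+3)$ or comes within $r'$ of a point of $Y$. Cover $B(x,r+3)$ by boundedly many discs of radius $r'$. Then (P1) and a union bound give an exponential tail for $W$. Hence Lemma 5 applies.

All agents visited by an infection path during $[t,t+1]$ belong to one component of the $r'$-graph at time $t$. This component is counted by $W_t=W(x_t,t)$. The components for $t$ and $t+1$ share the agent $X(t+1)$. It follows that $|x_{t+1}-x_t|_\infty\le C(W_t+W_{t+1})$, and so

$$\operatorname{len}(x)\le C_1\sum_tW_t .$$

Take $k$ in (4) to be a constant so large that $C'e^{-c'k}\le\min\{1,1/(2C_1)\}$. Then

$$\sum_tW_t\le(k+1)T+\tfrac12\sum_tW_t .$$

Lemma 6 applies with $\kappa=2(k+1)$, $\eta=0$ and $\theta=2$. ∎

At $v=0$ the threshold is $\lambda_1(A(0))\sim h(n)$ at every density. Under the hypotheses of Theorem 2, any positive speed, however small, reduces it to a constant.

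We now identify the leading term for slow motion. Informally, while a crowd of agents persists, the infection can travel a distance of order $b$. It can therefore select the largest crowd among about $b^2$ locations.

**Theorem 3.** *Suppose $\mu$ is Hölder. Then, as $\min\{n,b\}\to\infty$,*

$$\mathbb E\Big(\frac{\Lambda}{h(\min\{n,b^2\})}-1\Big)_+\to0 .$$

*Proof.* Proposition 1 covers $n\le b^2$, so assume $n\ge b^2$. Take $w=1$, fix $\varepsilon\in(0,1/10)$, and set

$$k=\lceil(1+5\varepsilon)h(b^2)\rceil,\qquad\tau=\lceil b^\varepsilon\rceil,\qquad\ell_0=\lceil b^{6/\xi}\rceil .$$

Call a cell *crowded* if $N\ge k$. Even after any bounded number of trajectories is added, a given cell is crowded with probability at most $b^{-2-10\varepsilon+o(1)}$.

Let $M$ be a constant chosen below. A *chain* is a set of $M$ cells whose pairwise time differences lie in $[\tau,\tau^2]$ and whose pairwise spatial $|\cdot|_\infty$-distances are at most $b\tau^2$. Declare an $\ell_0$-cube bad if it contains a chain of crowded cells. A cube contains at most $\ell_0^3\,b^{(2+6\varepsilon+o(1))M}$ chains.

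For a fixed chain, Lemma 3(a) bounds the measure of the shared trajectories by $C\tau^{-\alpha}$. Apply Lemma 3(b) with a constant $u_0\ge4M/(\varepsilon\alpha)$. For $\Pi\cup Y$ with $|Y|\le K$, the chain is crowded with probability at most $b^{-(2+10\varepsilon-o(1))M}$. A cube is thus bad with probability at most $\ell_0^3\,b^{-3\varepsilon M}$ for large $b$. Choose $M$ large enough that this implies (2). By Lemma 4, except with probability $CT^{-7}$, every route has at most $Cb^{-2}(T+\operatorname{len}(x))$ cells in bad cubes.

Cut a route greedily into pieces of duration less than $\tau^2$ and length less than $b\tau^2$. There are at most $1+T/\tau^2+\operatorname{len}(x)/(b\tau^2)$ pieces, and each meets at most $27$ cubes. A piece has fewer than $M\tau$ crowded cells in a good cube, since otherwise every $\tau$-th one would give a crowded chain. As $T\ge cb\ge\tau^2$ for large $b$, the route has at most

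$$Cb^{-\varepsilon}\big(T+\operatorname{len}(x)/b\big)$$

crowded cells in total.

By Lemma 5, the cells with $N\ge C\log b$ contribute at most $b^{-2}(T+\operatorname{len}(x))$ to $\sum_tN(x_t,t)$, for a suitable $C$. Each other crowded cell contributes at most $C\log b$. Therefore, except with probability $CT^{-6}$,

$$\sum_tN(x_t,t)\le(k+o(1))\,T+o(1/b)\operatorname{len}(x)$$

for all routes. Apply Lemma 6 with $\theta=1+\varepsilon$, and then let $\varepsilon\to0$. ∎

## IV. Instability of the DFE

Throughout this section, $\rho r^2>\lambda_c$. Take $w<1/2$ so small that $r_1=r-8w$ is positive and $(1-2w)\rho r_1^2>\lambda_c$.

Reserve the first $\lceil wn/2\rceil$ agents. Except with probability $Ce^{-cn}$, the others contain two independent Poisson processes $\Pi_1$ and $\Pi_2$, of densities $(1-2w)\rho$ and $w\rho$. These are independent of the reserved agents. We use $\Pi_1$ to carry the infection and $\Pi_2$ to amplify it.

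Suppose $k$ agents, including $i$, have all mutual weights at least $a_0\in(0,1]$ throughout $[t,t+s]$. Comparison with the matrix $a_0\mathbf 1\mathbf 1^T$ on these agents gives

$$\Phi_{ii}(t+s,t)\ge k^{-1}e^{\beta a_0ks}.\tag{6}$$

Let $R$ be large and $D=\lceil\log^2R\rceil$. A point $z$ is *attached* at time $t$ if some agent of $\Pi_1$ within $r_1$ of $z$ starts a path in the $r_1$-graph of $\Pi_1$ that reaches distance at least $D/4$ from $z$. This event is increasing and is determined within distance $D$ of $z$. By (P2), it has probability at least some $\pi_0>0$, independent of $R$, whenever $z$ is at distance at least $D$ from the walls.

Let $\Sigma\subset S$ be a square of side between $4R$ and $5R$, at distance at least $2D$ from the walls, partitioned into *tiles* of side $D$. The *block* of a tile is the concentric square of side $5D$. Call $\Sigma$ *open* at time $t$ if:

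1. each tile contains a connected set of the $r_1$-graph of $\Pi_1$ with diameter at least $D/2$;
2. on each block, the $(r_1+2w)$-graph of $\Pi_1$ has exactly one component of diameter at least $D/10$;
3. each block contains at most $50\rho D^2$ agents of $\Pi_1$.

By (P2) and Poisson tail bounds, $\Sigma$ is open with probability at least $1-CR^2e^{-cD}$. The agents in the sets of item 1 are at attached points.

**Lemma 7.** *Let $\Sigma$ be open at time $t$. Suppose each of the agents $i$ and $j$ is, at time $t$ or at time $t-1$, within $3w$ of a point of $\Sigma$ that is attached at that time. Then*

$$\Phi_{ji}(t+w,t)\ge\min\{1,\ c\beta/(RD)\}^{CRD}.$$

*Proof.* Stop each attaching path when it first reaches distance $D/4$. At time $t$, its agents form a connected set of the $(r_1+2w)$-graph with diameter at least $D/10$. This set lies in the block of the tile containing the attached point, so it belongs to the large component of that block.

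The large components of adjacent tiles intersect, since both contain a set from item 1. Following at most $10R/D$ tiles and using item 3, we obtain a path from $i$ to $j$ with $e\le CRD$ edges. Throughout $[t,t+1]$, each edge has length at most $r_1+7w<r$, and hence weight at least $\exp(-r^2)$. The corresponding term of the Peano–Baker series is at least

$$\frac{(\beta w\exp(-r^2))^e}{e!}\ge\Big(\frac{\beta w\exp(-r^2)}{e}\Big)^e .$$

The case $i=j$ is trivial. ∎

**Theorem 4.** *Suppose $\mu$ is Hölder and $\rho r^2>\lambda_c$. Then, as $\min\{n,b\}\to\infty$,*

$$\mathbb E\,\Big|\frac{\Lambda}{h(\min\{n,b^2\})}-1\Big|\to0 .$$

*Proof.* By Theorem 3, it suffices to show that $\liminf\mathbb E\Lambda/h(\min\{n,b^2\})\ge1$. Set

$$R=\min\{L,b\}^{1-w},\qquad T=\lfloor R\rfloor,\qquad k=\lfloor(1-w)h(R^2)\rfloor .$$

With probability $1-o(1)$, agent 1 starts at distance at least $10R$ from the walls. Condition on such a trajectory and center $\Sigma$ at $z_1(0)$. Agent 1 stays in $\Sigma$ during $[0,T]$. Each of the following three events has probability $1-o(1)$.

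*The square is open at all integer times in $[0,T]$.* The failure probability is at most $CR^3e^{-cD}$.

*At each such time $t$, some agent $i_t$ of $\Pi_1$ is at an attached point of $\Sigma$ and has at least $k$ agents of $\Pi_2$ within distance $w$.* Given $\Pi_1$ with $\Sigma$ open, choose $c(R/D)^2$ attached agents in pairwise nonadjacent tiles. Their discs of radius $w$ are disjoint. Each independently contains at least $k$ agents of $\Pi_2$ with probability $R^{-2(1-w)+o(1)}$. The failure probability at a given time is therefore at most $\exp(-R^{2w-o(1)})$.

*The position of agent 1 is attached at some integer time $t_1\le wT$ and at some integer time $t_2\in[(1-w)T,\,T-1]$.* In either interval take a fixed number $H$ of integer times, spaced $\lfloor\sqrt R\rfloor$ apart. By Lemma 3(a), the trajectories relevant to two of these attachment events have measure at most $CH^2D^3R^{-\alpha/2}=o(1)$. Deleting these trajectories makes the events independent, and it changes their outcomes with probability $o(1)$. So all $H$ events fail with probability at most $(1-\pi_0)^H+o(1)$, and $H$ is arbitrary.

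Assume all three events hold. Since $RD=o(\beta)$, the bound in Lemma 7 equals one for large $R$. Follow this itinerary:

- Wait at agent 1 until $t_1$.
- For each $t=t_1,\dots,t_2-1$, move to $i_t$ during $[t,t+w]$. During $[t+w,t+1]$, apply (6) to the crowd around $i_t$, whose mutual distances are at most $4w$.
- Return to agent 1 during $[t_2,t_2+w]$, and wait there.

Multiplying the corresponding entries of the transition matrices gives

$$\log\Phi_{11}(T,0)\ge(1-2w)T\big((1-w)\beta e^{-16w^2}k-\log k\big).$$

The left side is always nonnegative, and $h(R^2)=(1-w+o(1))h(\min\{n,b^2\})$. Lemma 2 therefore yields

$$\liminf\frac{\mathbb E\Lambda}{h(\min\{n,b^2\})}\ge(1-2w)(1-w)^3e^{-16w^2}.$$

Let $w\to0$. ∎

Under the hypotheses of Theorem 4, the averaged eigenvalue test is asymptotically exact when $\beta/v\ge n^{1/2}$. When $\beta/v=n^\sigma$ with $0<\sigma<1/2$, the true threshold is asymptotically the fraction $2\sigma$ of $\mathbb E\lambda_1(A(0))$.

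Finally, we show that the Hölder assumption cannot be weakened.

**Theorem 5.** *Suppose $\rho r^2>\lambda_c$ and $\mu$ is not Hölder. Then $\mathbb E\Lambda\to\infty$ as $n\to\infty$, for every fixed $b>0$.*

*Proof.* Fix $k$. Constants in this proof may depend on $k$ and $b$, but $\pi_0$ does not. Since $\mu$ is not Hölder, there are arbitrarily small $\varepsilon$ for which some disc of radius $\varepsilon$ has mass at least $\varepsilon^{1/(2k)}$. Fix such a disc, and put $R=\varepsilon^{-1/2}$ and $T=\lfloor1/\varepsilon\rfloor$. We let $n\to\infty$ first and then $\varepsilon\to0$.

Let $i$ be the first reserved agent with $\phi_i$ in the disc, or $i=1$ if there is none. With probability tending to one, such an agent exists and starts at distance at least $10T$ from the walls. Condition on its trajectory. Up to time $T+1$ it is $z_i(t)=z_i(0)+wut$, where $u$ is a mirror image of $\phi_i$. By the symmetry of $\mu$,

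$$\mu(B(u,2\varepsilon))\ge\varepsilon^{1/(2k)}.$$

The squares centered at $z_i(0)$ and $z_i(T)$ are open at times $0$ and $T$, respectively, with probability $1-o(1)$.

Consider the offsets $x\in2\mathbb Z^2$ with $|x|_\infty\le R$. There are at least $c/\varepsilon$ of them. Call $x$ *usable* if both $z_i(t)$ and $z_i(t)+x$ are attached at both times $t=0$ and $t=T$. These are four increasing events of $\Pi_1$. Increasing events of a Poisson process are positively correlated [19, Theorem 20.4], so $x$ is usable with probability at least $\pi_0^4$. Hence, with probability at least $\pi_0^4/2$, at least a fraction $\pi_0^4/2$ of the offsets are usable.

A *convoy* at $x$ is a set of $k$ agents of $\Pi_2$ that start within $w$ of $z_i(0)+x$ and have velocities in $wB(u,2\varepsilon)$. Convoys occur independently at different offsets and independently of $\Pi_1$, each with probability at least $c\varepsilon^{1/2}$. So, with probability at least $\pi_0^4/2-o(1)$, both squares are open and some usable offset carries a convoy.

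The convoy stays within $3w$ of $z_i(t)+x$ up to time $T$, so its mutual distances are less than $r$. Use Lemma 7 to move from $i$ to a member of the convoy during $[0,w]$. Apply (6) on $[w,T]$, and use Lemma 7 again to return during $[T,T+w]$. This gives

$$\log\Phi_{ii}(T+1,0)\ge\beta e^{-r^2}k(T-1)-\log k-CRD\log R .$$

Since $RD\log R=o(T)$, Lemma 2 yields $\liminf_n\mathbb E\Lambda\ge\pi_0^4e^{-r^2}k/2$. As $k$ is arbitrary, the result follows. ∎

## V. Antidote Control

The controllers of [1, Section V] add a nonnegative diagonal matrix $U$ to the healing rates, aiming to make $\lambda_1(\beta A(t)-\delta I-U)$ negative. Meeting this target can require treating a fixed fraction of a population that needs no treatment.

**Corollary 1.** *Suppose $\mu$ is Hölder. Fix $\beta,v,\delta$ with $\delta/\beta>1+C\log(2+b)$, where $C$ is the constant of Theorem 1, and fix a time $t$. There is $c>0$, depending also on $\delta/\beta$, such that both statements below hold with probability tending to one as $n\to\infty$.*

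1. *With no antidote, the virus dies out exponentially from every state in $\mathcal D$.*
2. *Every nonnegative diagonal $U$ with $\lambda_1(\beta A(t)-\delta I-U)\le0$ has at least $cn$ nonzero entries and trace at least $c\beta n$.*

*Proof.* The first statement follows from Theorem 1, Markov's inequality and Lemma 1.

For the second, let $k=\lceil e^{r^2}(1+\delta/\beta)\rceil$. Consider a Poisson subset of the agents and order $n$ disjoint discs of diameter $r/2$. By the law of large numbers, with probability tending to one at least $cn$ of the discs contain a group $G$ of $k$ agents. Testing the eigenvalue inequality on the indicator vector of $G$ gives

$$\sum_{i\in G}U_{ii}\ge k\big(\beta e^{-r^2}k-\delta\big)\ge\beta .$$

The groups are disjoint, so the claim follows. ∎

## VI. Conclusion

For the drifting agents of [1] with a Hölder velocity law, the eradication threshold stays bounded as the population grows, although the instantaneous eigenvalues diverge. Percolation decides how the threshold responds to slow motion. Below the critical density it remains bounded, and above it the threshold follows $h(\min\{n,(\beta/v)^2\})$. Above the critical density, the Hölder laws are exactly those for which the mean threshold is bounded in $n$.

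These results concern the long-time behavior of the mean-field system (1). They do not bound its transients or determine the threshold of the underlying stochastic process. We have not determined the slow-motion asymptotics at $\rho r^2=\lambda_c$, or the behavior of non-Hölder laws at or below that density. We also do not know whether the divergence in Theorem 5 holds in probability.

## References

[1] P. E. Paré, J. Liu, C. L. Beck, A. Nedić, and T. Başar, "Multi-competitive viruses over static and time-varying networks," arXiv:1702.07754, 2017.

[2] P. Van Mieghem, J. Omic, and R. Kooij, "Virus spread in networks," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[3] P. E. Paré, C. L. Beck, and A. Nedić, "Epidemic processes over time-varying networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[4] B. A. Prakash, H. Tong, N. Valler, M. Faloutsos, and C. Faloutsos, "Virus propagation on time-varying networks: Theory and immunization algorithms," in *Proc. ECML PKDD*, 2010.

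[5] E. Valdano, L. Ferreri, C. Poletto, and V. Colizza, "Analytical computation of the epidemic threshold on temporal networks," *Phys. Rev. X*, vol. 5, 2015.

[6] S. Gracy et al., "Multi-competitive virus spread over a time-varying networked SIS model with an infrastructure network," arXiv:2303.08859, 2023.

[7] V. M. Preciado and A. Jadbabaie, "Spectral analysis of virus spreading in random geometric networks," in *Proc. IEEE CDC*, 2009.

[8] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.

[9] M. C. González and H. J. Herrmann, "Scaling of the propagation of epidemics in a system of mobile agents," *Physica A*, vol. 340, 2004.

[10] J. P. Rodríguez, F. Ghanbarnejad, and V. M. Eguíluz, "Particle velocity controls phase transitions in contagion dynamics," *Sci. Rep.*, vol. 9, 2019.

[11] F. Baccelli and N. Ramesan, "A computational framework for evaluating the role of mobility on the propagation of epidemics on point processes," arXiv:2009.08515, 2020.

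[12] P. Gracar, "Motion helps the contact process: Survival below the percolation threshold on Poisson Brownian motions," arXiv:2608.24830, 2026.

[13] H. Kesten and V. Sidoravicius, "Branching random walk with catalysts," *Electron. J. Probab.*, vol. 8, 2003.

[14] D. Erhard, F. den Hollander, and G. Maillard, "The parabolic Anderson model in a dynamic random environment: Basic properties of the quenched Lyapunov exponent," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 50, 2014.

[15] J. Tykesson and D. Windisch, "Percolation in the vacant set of Poisson cylinders," *Probab. Theory Related Fields*, vol. 154, 2012.

[16] M. R. Hilário, V. Sidoravicius, and A. Teixeira, "Cylinders' percolation in three dimensions," *Probab. Theory Related Fields*, vol. 163, 2015.

[17] M. D. Penrose and A. Pisztora, "Large deviations for discrete and continuous percolation," *Adv. Appl. Probab.*, vol. 28, 1996.

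[18] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. B*, vol. 30, 1968.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
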